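# Hidden Convexity of the Deterministic Kalman Filter Criterion for Partially Observed Linear Ordinary Differential Equations, and a Sharp Threshold for Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a differential equation by least squares is a nonconvex problem, and local algorithms can stop at a wrong model. A common remedy is to let the equation be violated by a control, which is penalized with a weight $\lambda$. The evidence that this removes local minima has been mainly numerical.

We prove that it does so for the Deterministic Kalman Filter criterion of Clairon and Brunel, when the linear dynamics are entirely unknown and written in canonical form. For a decaying signal on the half-line and every finite $\lambda$, the criterion is a convex quadratic function in suitable global coordinates. The Gauss–Newton flow then converges from every starting point. For every autonomous linear ODE, stable or not, all critical points in a given bounded set are exact fits once the horizon $T$ is long enough.

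For sustained oscillations we find how much relaxation is needed. Whatever the number of frequencies, there is no spurious critical point when $\lambda\ll T^{4/5}$. For generic phases there are spurious local minima when $\lambda\gg T^{4/5}$, and in particular for least squares.

## 1 Introduction

The parameters of an Ordinary Differential Equation (ODE) are usually estimated by minimizing a distance between its solutions and the data. Statistical theory describes the global minimizer, whereas algorithms return a critical point. For Nonlinear Least Squares (NLS) the two can be very different, particularly for oscillating or partially observed systems.

Several methods address this by relaxing the equation. Generalized Smoothing [12] replaces the solutions by splines that satisfy the ODE approximately, and its authors observed that a small penalty gives a simpler criterion surface. The same motivation appears in seismic inversion [18] and in multiple shooting, whose smoothing effect is analyzed in [13]. Penalties that combine an output error and an equation error are also used in system identification [9]. Relaxation is not a universal cure: Symes [17] gives a wave equation for which it fails. Even for linear dynamics the penalized problem remains bilinear, and recent work turns to branch and bound for its global solution [10].

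The known results that exclude spurious minima concern other criteria or restricted sets of models. They include the ARMA likelihood [1] and some input–output structures [16]. For NLS on the half-line, Baratchart and Olivi [2] show that an exact model is the only critical point among the *stable* models of its order. Hardt, Ma and Recht [8] prove that gradient descent converges under a phase condition on the characteristic polynomials. Simpson and Diehl [15] prove asymptotic unimodality when only the Kalman gain is unknown.

Clairon and Brunel [7] introduced a relaxation for partially observed linear ODEs. They add a control to every equation, hidden or observed, and they profile out both the control and the initial condition. They prove that the global minimizer of the resulting criterion $S$ is root-$n$ consistent. Our objective is to determine when local optimization finds it. We obtain three results.

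1. For decaying signals on the half-line, $S$ is convex after a global change of parameters, for **every** $\lambda<\infty$ (Theorem 3.2). The candidate models need not be stable.
2. For **every** autonomous linear ODE and every $\lambda<\infty$, spurious critical points leave each bounded set as the horizon grows (Theorem 4.2). The number of hidden states may be overestimated.
3. For sustained oscillations, spurious minima appear at **$\lambda\asymp T^{4/5}$**, in every dimension (Theorem 5.2).

To our knowledge, these are the first results of this kind for a relaxed ODE criterion outside the regime of small $\lambda$, where it is a perturbation of a linear regression.

The main observation is that $S$ depends on the parameter only through finitely many values of a contractive rational function. That such values can serve as coordinates is known from interpolation with a degree constraint. The theory is due to Byrnes, Georgiou, Lindquist and Megretski [5, 6], and our normalization is that of Baratchart, Olivi and Seyfert [3]. Proposition 3.1 is a version of their result, with a direct proof that allows multiple and boundary nodes. Its connection with ODE estimation and the finite-horizon analysis are the contributions of this paper.

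Section 2 introduces the model and a residual form of the criterion. Sections 3, 4 and 5 prove the three results. Section 6 transfers them to noisy data, and bounds the loss of efficiency caused by the relaxation. Two technical lemmas are proved in the appendix.

## 2 Model and methodology

### 2.1 Model and notations

The true signal $Y^*:[0,T]\to\mathbb R^m$ is a nonzero output $Ce^{tA}x_0$ of a linear ODE, where $A$, $C$ and $x_0$ are unknown. A constant or sinusoidal forcing is covered by counting its modes among the states. We write $D=d/dt$. Let $p^*$ be the monic polynomial of least degree $d^*$ such that $p^*(D)Y^*=0$.

For $\theta\in\mathbb R^d$, let $p(s)=s^d+\theta_{d-1}s^{d-1}+\dots+\theta_0$. Each output is modeled by the controlled observer canonical form
$$\dot x_j=x_{j+1}-\theta_{d-j}\,x_1+u_j,\qquad j=1,\dots,d,\qquad x_{d+1}=0, \tag{1}$$
in which only $x_1$ is observed. When $m>1$ we take $m$ copies of (1) with a common $\theta$, so that $x_j$ and $u_j$ have values in $\mathbb R^m$. For $u=0$, this family contains the output of every autonomous linear ODE with $d$ states.

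The criterion of [7], with no prior on the initial condition, is
$$S(Y;\theta,\lambda)=\inf_{x(0),\,u}\ \|Y-x_1\|^2+\lambda\|u\|^2,$$
where $\|\cdot\|$ is the norm of $L^2(0,T)$. The value $\lambda=\infty$ means $u=0$ and gives NLS. The estimator $\hat\theta$ minimizes $S(\hat Y;\cdot,\lambda)$ on a set $\Theta$, where $\hat Y$ is a nonparametric estimate of $Y^*$ built from $n$ noisy observations. Until Section 6 we study its limit $S(\theta)=S(Y^*;\theta,\lambda)$.

We always assume C1, and we use the other conditions where indicated.

- **C1:** $d\ge d^*$, and $\Theta$ is a closed ball of arbitrary radius.
- **C2:** $d=d^*$, and the coefficient vector $\theta^*$ of $p^*$ is interior to $\Theta$.
- **C3** (decay)**:** the roots of $p^*$ have negative real parts.
- **C4** (oscillation)**:** the roots of $p^*$ are simple and lie on the imaginary axis.

We put $\varepsilon=1/\lambda$ and $\check f(s)=f(-s)$. The symbol $\delta$ denotes the derivative in a direction $\delta\theta$. The norm $|f|$ of a polynomial is that of its coefficients. The constants in $\lesssim$ and $O(\cdot)$ may depend on $Y^*$ and $\Theta$, but not on $\theta$ or $T$. They depend on $\lambda$ only where $\lambda$ is fixed.

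### 2.2 The profiled cost as a filtered residual

Let $q(s)=\sum_{j=0}^{d-1}(-s^2)^j$, so that $q\geq1$ on the imaginary axis. There is a unique real monic polynomial $c$ of degree $d$, with all its roots in $\{\operatorname{Re}s<0\}$, such that
$$c\,\check c=p\,\check p+\varepsilon q. \tag{2}$$
It is smooth in $\theta$. Indeed, $c$ and $\check c$ are coprime, so the differential of $c\mapsto c\check c$ is invertible.

The function $F=p/\check c$ has no pole in $\{\operatorname{Re}s\le0\}$, and on the imaginary axis
$$1-|F|^2=\varepsilon q/|c|^2>0. \tag{3}$$
We define $F(D)Y$ by extending $Y$ by zero, applying the Fourier multiplier $F(i\omega)$, and restricting to $(0,T)$. Let $\Pi$ be the orthogonal projection of $L^2(0,T)$ onto $\ker\check c(D)$. This kernel consists of growing modes, so $\Pi=0$ when $T=\infty$.

**Proposition 2.1.** *For $T\le\infty$, $\lambda<\infty$ and $Y\in L^2(0,T)$,*
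$$S(Y;\theta,\lambda)=\min\{\|e\|^2:\ \check c(D)e=p(D)Y\}=\|R(\theta;Y)\|^2,$$
*where $R(\theta;Y)=(I-\Pi)F(D)Y$.*

*Proof.* Eliminating the hidden states in (1) gives $p(D)x_1=\sum_jD^{d-j}u_j$ in the sense of distributions. Conversely, every pair $(x_1,u)$ in $L^2$ satisfying this equation comes from some $x(0)$, because the free outputs fill $\ker p(D)$.

For a differential operator $L$, the solution of least norm of $Lw=g$ is the projection of any solution on the closure of $L^\top C_c^\infty(0,T)$. Therefore
$$\min_{Lw=g}\|w\|^2=\sup_{\varphi\in C_c^\infty(0,T)}2\langle g,\varphi\rangle-\|L^\top\varphi\|^2. \tag{4}$$
Apply this to $w=(Y-x_1,\sqrt\lambda\,u)$ and $g=p(D)Y$. By Plancherel's identity and (2), the quadratic term is
$$\|\check p(D)\varphi\|^2+\varepsilon\sum_{j<d}\|D^j\varphi\|^2=\|c(D)\varphi\|^2.$$
Using (4) again with $L=\check c(D)$ gives the first equality. The second holds because $F(D)Y$ is one solution of $\check c(D)e=p(D)Y$. ∎

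The criterion is thus a sum of squares, with a residual that is smooth in $\theta$ and linear in $Y$. Its *Gauss–Newton flow* is
$$\frac{d\theta}{d\tau}=-(\partial_\theta R^\top\partial_\theta R)^{-1}\,\partial_\theta R^\top R. \tag{5}$$

## 3 Hidden convexity of the criterion

Let $\pi$ be a real monic polynomial with all its roots in $\{\operatorname{Re}s\le0\}$. It is coprime with $\check c$, so we can define
$$Z_\pi(\theta)=p/\check c\ \bmod\pi\ \in\ \mathbb R[s]/(\pi).$$
This records the values of $F$ at the roots of $\pi$, and its derivatives at the multiple roots.

**Proposition 3.1** (compare [3, 5, 6]). *Let $\deg\pi=d$ and $\lambda<\infty$.*

1. *The differential of $Z_\pi$ is invertible at every $\theta\in\mathbb R^d$.*
2. *If $\pi$ has no imaginary root, $Z_\pi$ is a diffeomorphism from $\mathbb R^d$ onto the open convex set*
$$\mathcal B=\{z:\ z(D)\text{ has operator norm}<1\text{ on }\ker\pi(D)\subset L^2(0,\infty)\}.$$

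*Proof.* Suppose that $\delta Z_\pi=0$. The numerator of $\delta F=(\delta p\,\check c-p\,\delta\check c)/\check c^2$ has degree at most $2d-1$. Hence $\delta F=\pi r/\check c^2$ with $\deg r\le d-1$.

On the imaginary axis, (3) gives $\bar F/(1-|F|^2)=\check p\check c/(\varepsilon q)$. Differentiate this identity and multiply by $\varepsilon q\,\delta F/|\pi|^2$:
$$\frac{\varepsilon q}{|\pi|^2}\,\frac{|\delta F|^2+\bar F^2(\delta F)^2}{(1-|F|^2)^2}=\frac{r\;\delta(\check p\check c)}{\check c^2\,\check\pi}. \tag{6}$$
The left side is locally bounded on the axis, since $\delta F/\pi$ is. So the rational function on the right has no pole on the axis. It has none in the left half-plane, and it is $O(s^{-2})$ at infinity. By Cauchy's theorem, its integral over the axis is zero.

The real part of the left side of (6) is at least $|c\,\delta F/\pi|^2$. Therefore $\delta F=0$. Then (3) gives $\delta(c\check c)=0$, so $\delta c=0$ and $\delta p=0$. This proves the first claim.

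For the second claim, $Z_\pi(\theta)(D)$ coincides with $F(D)$ on $\ker\pi(D)$. Since $|F|<1$ on the axis, $Z_\pi(\theta)\in\mathcal B$. This description of interpolation data by an operator norm goes back to Sarason [14].

We show that $Z_\pi:\mathbb R^d\to\mathcal B$ is proper. Let $|\theta_k|\to\infty$. Along a subsequence, $p_k/|\theta_k|$ and $c_k/|\theta_k|$ converge to nonzero polynomials of degree less than $d$ with the same modulus on the axis. So $F_k$ converges, locally uniformly in the open left half-plane, to a Blaschke product $F_\infty$ of degree less than $d$.

On scalar $L^2(0,\infty)$, the operator $F_\infty(D)$ is the adjoint of an isometry, and its kernel has dimension less than $d$. Some nonzero element of $\ker\pi(D)$ is orthogonal to this kernel, and its norm is preserved. Hence $Z_\pi(\theta_k)$ tends to the boundary of $\mathcal B$.

A proper local diffeomorphism into a connected set is a covering. As $\mathcal B$ is convex, it is a diffeomorphism. ∎

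**Theorem 3.2.** *Assume C2 and C3, and let $T=\infty$. For every $\lambda\in(0,\infty)$, the map $z=Z_{p^*}(\theta)$ is a diffeomorphism from $\mathbb R^d$ onto a convex set, and*
$$S(\theta)=\|z(D)Y^*\|^2$$
*is a positive definite quadratic form in $z$. In particular, $\theta^*$ is the only critical point of $S$ in $\mathbb R^d$. From every starting point, the flow (5) exists for all $\tau\ge0$, converges to $\theta^*$, and satisfies $S(\theta_\tau)=e^{-2\tau}S(\theta_0)$.*

*Proof.* The function $e=z(D)Y^*$ is square integrable and solves $\check c(D)e=p(D)Y^*$. So it equals $R(\theta;Y^*)$. The linear map $z\mapsto z(D)Y^*$ is injective because $p^*$ is minimal. By Proposition 3.1, the range of $\partial_\theta R$ contains $R$, and (5) becomes $dz/d\tau=-z$. Its solution $e^{-\tau}z_0$ stays in $\mathcal B$. ∎

**Remark 3.3.** For $Y^*(t)=e^{-\theta^*t}$ and $d=1$, we have $S=z^2/(2\theta^*)$ with
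$$z=\frac{\theta-\theta^*}{\theta^*+\sqrt{\theta^2+1/\lambda}}.$$
For $\lambda=\infty$, $z$ is constant on $\theta\le0$. Any finite $\lambda$ makes it strictly increasing on the whole line.

## 4 Critical points on a finite horizon

We now allow an arbitrary spectrum. Write $p^*=p_-p_+$, where $p_+$ collects the roots with positive real part. Let $V_\pm$ be the spaces of $\mathbb R^m$-valued solutions of $p_\pm(D)v=0$, and split $Y^*=Y_-+Y_+$ accordingly. Define
$$z_-=p/\check c\bmod p_-,\qquad z_+=p/c\bmod p_+,\qquad e_\pm=z_\pm(D)Y_\pm.$$
Both $z_-$ and $z_+$ vanish exactly when $p^*$ divides $p$.

**Proposition 4.1.** *Fix $\lambda<\infty$. There are quadratic forms $\beta_\theta$ on $V_-\times V_+$ such that*
$$S(\theta)=\|e_-\|^2+\|e_+\|^2+\beta_\theta(e_-,e_+).$$
*Uniformly on $\Theta$, they satisfy $|\beta_\theta(v)|+|\nabla_\theta\beta_\theta(v)|\le\eta_T(\|v_-\|^2+\|v_+\|^2)$, where $\eta_T\to0$ as $T\to\infty$.*

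*Proof.* Let $U=c/\check c$. Since $p(D)Y^*=\check c(D)e_-+c(D)e_+$, Proposition 2.1 gives
$$S=\|(I-\Pi)(e_-+U(D)e_+)\|^2.$$
The right side of (4) is the same for $L=c(D)$ and $L=\check c(D)$. Hence $\|(I-\Pi)U(D)v_+\|=\|(I-\Pi')v_+\|$, where $\Pi'$ projects onto $\ker c(D)$. The expansion therefore holds with
$$\beta_\theta(v)=-\|\Pi v_-\|^2-\|\Pi'v_+\|^2+2\langle v_-,(I-\Pi)U(D)v_+\rangle.$$

For some $\alpha>0$, the elements of $V_+$ satisfy
$$|v_+(t)|\lesssim e^{-2\alpha(T-t)}\|v_+\|. \tag{7}$$
The operator $U(D)$ is $\pm I$ plus a convolution with an exponentially decaying kernel. The projections $\Pi$ and $\Pi'$ involve functions that decay exponentially away from $T$ and $0$ respectively (Lemma A.1). The same is true of the $\theta$-derivatives.

Consequently $\Pi'v_+$ is exponentially small relative to $\|v_+\|$. After decreasing $\alpha$, the function $(I-\Pi)U(D)v_+$ is $O(e^{-\alpha(T-t)}\|v_+\|)$. Both bounds extend to the gradients. It remains to show that
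$$\int_0^Te^{-\alpha(T-t)}|v_-(t)|\,dt=o(\|v_-\|)\quad\text{uniformly on }V_-. \tag{8}$$

Write $\|v_-\|^2=\xi^\top W_T\xi$, where $\xi$ is the vector of Cauchy data of $v_-$ at time $T$. The matrices $W_T$ increase with $T$. For each $\xi\ne0$ we have $\xi^\top W_T\xi\to\infty$, because no nonzero element of $V_-$ is square integrable near $-\infty$. By Dini's theorem, $|\xi|=o(\|v_-\|)$ uniformly.

For fixed $L$, the part of (8) over $[T-L,T]$ is $O(|\xi|)$. The rest is at most $e^{-\alpha L}\|v_-\|/\sqrt{2\alpha}$. Letting $T$ and then $L$ tend to infinity proves (8). ∎

**Theorem 4.2.** *Let $Y^*$ be the output of any autonomous linear ODE, and let $d\ge d^*$.*

1. *For every $\lambda\in(0,\infty)$ and every $\Theta$ there is $T_0$ such that, for $T\ge T_0$, every critical point of $S$ in $\Theta$ is an exact fit: $p^*$ divides $p$, and $S=0$.*
2. *Under C2 and C3 there is $\kappa>0$ such that, for large $T$, the same conclusion holds for all $\lambda\in[1,\kappa T^2/\log^2T]$.*

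*Proof.* Let $\theta\in\Theta$ be a critical point.

*Step 1: the growing modes are almost fitted.* Replacing $p$ by $(-1)^d\check p$ leaves $c$ unchanged. Apply Proposition 3.1 to this polynomial, with $\pi$ equal to $\pm\check p_+$ times a power of $s+1$. It follows that $z_+$ is a submersion on $\mathbb R^d$.

So there is a bounded $\delta\theta$ with $\delta z_+=z_+$, that is, $\delta e_+=e_+$. We also have $\|e_-\|+\|\delta e_-\|\lesssim T^d$. Proposition 4.1 gives
$$0=\delta S\ge(2-O(\eta_T))\|e_+\|^2-O(T^{2d}).$$
By (7) on $[0,1]$ and the minimality of $p^*$, we have $|z_+|\lesssim e^{-2\alpha T}\|e_+\|$. Thus $z_+\to0$, uniformly over the critical points in $\Theta$.

*Step 2: $(z_-,z_+)$ is a submersion wherever $z_+=0$.* At such a point $p=p_+\tilde p$, and varying $\tilde p$ keeps $z_+=0$. Along these variations, the monic polynomial $\pm\check p_+\tilde p$ has the same factor $c$ as $p$.

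Put $\tilde\pi=p_-\cdot(s+1)^{d-d^*}$. If $\delta(\tilde p/\check c)\equiv0 \bmod\tilde\pi$, then $\delta(\check p_+\tilde p/\check c)\equiv0\bmod\check p_+\tilde\pi$. Proposition 3.1 then gives $\delta\tilde p=0$. Since $\deg\tilde p=\deg\tilde\pi$, the map $\tilde p\mapsto\tilde p/\check c\bmod\tilde\pi$ is a local diffeomorphism.

As $p_+$ is invertible modulo $p_-$, these variations produce every value of $\delta z_-$. Together with the submersion property of $z_+$, this proves the claim.

*Step 3: conclusion.* By compactness, $(z_-,z_+)$ is uniformly a submersion on the part of $\Theta$ where $z_+$ is small. For large $T$ this part contains all the critical points. At such a point, choose a bounded $\delta\theta$ with $\delta z_\pm=z_\pm$. Then
$$0=\delta S\ge(2-O(\eta_T))(\|e_-\|^2+\|e_+\|^2).$$
Hence $z_-=0$ and $z_+=0$, which proves the first claim.

*Step 4: decaying signals.* Under C2 and C3, $S=\|e\|^2-\|\Pi e\|^2$ with $e=e_-$. The function
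$$\lambda\mapsto\sup_\Theta|(\partial_\theta Z_{p^*})^{-1}|$$
is continuous and semialgebraic on $[1,\infty)$, so it grows at most polynomially [4, §2.6]. Thus we can achieve $\delta e=e$ with $|\delta\theta|$ bounded by a power of $\lambda$.

The elements of $V_-$ decay exponentially. For $\lambda\le T^2$, Lemma A.1 then gives constants $N$ and $\kappa_1>0$ such that
$$\delta S\ge\big(2-O(T^Ne^{-\kappa_1T/\sqrt\lambda})\big)\|e\|^2.$$
The bracket is positive when $\lambda\le\kappa T^2/\log^2T$ with $\kappa$ small. ∎

## 5 Influence of $\lambda$: the threshold for oscillating signals

Under C2 and C4 we can write
$$Y^*(t)=\sum_{k=1}^da_ke^{s_kt},\qquad s_k=i\omega_k,\qquad a_k\in\mathbb C^m\setminus\{0\}.$$
We call the $s_k$ the *nodes*. Their set is closed under conjugation. Define
$$z_k=\frac{p(s_k)}{\check c(s_k)},\qquad w_k=\frac{p(s_k)}{c(s_k)},\qquad\rho_k=|c(s_k)|,\qquad t_k=2\operatorname{Re}\frac{c'(s_k)}{c(s_k)}.$$
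For $\lambda\ge1$ we have $|z_k|=|w_k|<1$, $\sqrt\varepsilon\le\rho_k\lesssim1$ and $0<t_k\lesssim\sqrt\lambda$.

### 5.1 Expansion of the criterion

**Proposition 5.1.** *For $1\le\lambda\le T^{3/2}$ and $\theta\in\Theta$,*
$$S=\sum_k|a_k|^2|z_k|^2(T-t_k)+\sum_{j\ne k}\frac{a_j^\top\bar a_k}{s_j-s_k}\Big(e^{(s_j-s_k)T}w_j\bar w_k-z_j\bar z_k\Big)+\mathcal E. \tag{9}$$
*Here $\mathcal E$ is a Hermitian form in $(z_k)$ whose coefficients, and their gradients in $\theta$, are $O(1/T)$.*

*Proof.* We have $S=\|e\|^2-\|\Pi e\|^2$ with $e=\sum_ka_kz_ke^{s_kt}$. The first term is integrated directly.

In formula (13) for $\|\Pi e\|^2$, replace the integrals over $(0,T)$ by integrals over $(0,\infty)$. By Lemma A.1, this changes the coefficients and their gradients by $O(T^Ne^{-\kappa_0T^{1/4}})$ for some $N$. This difference is the term $\mathcal E$.

The Laplace transforms of an orthonormal basis $(\varphi_l)$ of $\ker c(D)$ in $L^2(0,\infty)$ satisfy the classical reproducing kernel identity
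$$\sum_l\hat\varphi_l(s)\overline{\hat\varphi_l(s')}=\frac{1-b(s)\overline{b(s')}}{s+\bar s'},\qquad b=\check c/c.$$
So $\|\Pi e\|^2$ is replaced by
$$\sum_{j,k}a_j^\top\bar a_k\,z_j\bar z_k\,e^{(s_j-s_k)T}\,\frac{1-b(s_j)\overline{b(s_k)}}{s_j-s_k},$$
where the fraction equals $t_k$ for $j=k$. Since $z_kb(s_k)=w_k$, we obtain (9). ∎

### 5.2 The sharp threshold

**Theorem 5.2.** *Assume C2 and C4.*

1. *For every $\Theta$ there is $\kappa>0$ such that, for large $T$ and all*
$$1\le\lambda\le\kappa\,T^{4/5},$$
*$\theta^*$ is the only critical point of $S$ in $\Theta$.*
2. *Suppose that no $\omega_k$ is zero. Let $y=2\operatorname{Re}(a_1e^{s_1t})$ be any one harmonic of $Y^*$, and let $\eta>0$. There are a ball $\Theta_0$ and a constant $M$ with the following property. For every large $T$ such that $|\dot y(0)|\geq\eta$ and $|\dot y(T)|\ge\eta$, and for all*
$$M\,T^{4/5}\le\lambda\le\infty,$$
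*$S$ has a local minimum in $\Theta_0$ that is not global.*

The spurious model gives up one harmonic, and fits the two ends of the record with real modes of rates about $\pm r$. It gains a quantity of order $r$ at the ends and loses one of order $Tr^2/\lambda$ in the interior. This leads to $r\asymp\lambda/T$. The control blurs a double root at the scale $\lambda^{-1/4}$, so the trap survives when $\lambda/T\gg\lambda^{-1/4}$. The first claim says that no configuration of roots produces a trap earlier.

*Proof of 1.* Let $\theta\ne\theta^*$. Lemma B.1 provides a bounded direction $\delta\theta$ and numbers $g_k$ such that
$$\delta p(s_k)=g_k\,p(s_k),\qquad\operatorname{Re}g_k\gtrsim\max(1,|g_k|),\qquad|g_k|\lesssim\rho_k^{-2},\qquad|\delta c|\lesssim\lambda^{1/4}. \tag{10}$$
Put $Q=\sum_k|g_k||z_k|^2\rho_k^{-2}$. It is positive because $p\neq p^*$.

From $|z_k|^2=|p(s_k)|^2/(|p(s_k)|^2+\varepsilon q(s_k))$ we get
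$$\delta|z_k|^2=2\varepsilon q(s_k)\,(\operatorname{Re}g_k)\,|z_k|^2\rho_k^{-2}.$$
Since $t_k\le T/2$ for large $T$, it follows that
$$\sum_k|a_k|^2(T-t_k)\,\delta|z_k|^2\gtrsim(T/\lambda)\,Q.$$

For the other terms of (9), note that $|\delta t_k|\lesssim|\delta c|\rho_k^{-2}$. Hence $|z_k|^2|\delta t_k|\lesssim\lambda^{1/4}Q$. By (10), each of $|z_k|$, $|z_k|/\rho_k$ and $|g_k||z_k|$ is $O(\sqrt Q)$. Therefore
$$|\delta z_k|+|\delta w_k|\lesssim|z_k|\big(|g_k|+|\delta c|/\rho_k\big)\lesssim\lambda^{1/4}\sqrt Q.$$
So the derivatives of the second sum in (9) and of $\mathcal E$ are $O(\lambda^{1/4}Q)$. Altogether, for some constants $\kappa_2,M_2>0$,
$$\delta S\ge\big(\kappa_2\,T/\lambda-M_2\,\lambda^{1/4}\big)Q.$$
This is positive when $\lambda^{5/4}<\kappa_2T/M_2$. ∎

*Proof of 2.* Write $s_1=i\omega$, $s_2=-i\omega$ and $p^*=(s^2+\omega^2)h^*$. The polynomial $h^*$ is even. Suppose first that $T^{4/5}\le\lambda\le T^{3/2}$.

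*Step 1: a box of models.* Consider
$$p=(s+r_1)(s-r_2)\,h,\qquad r\in[0,r_{\max}]^2,\qquad|h-h^*|\le(\lambda T)^{-1/2},$$
where $h$ is monic of degree $d-2$ and $r_{\max}$ is a constant chosen below. These models lie in a fixed ball $\Theta_0$. In the interior of the box the three factors are coprime, so $(r,h)$ are local coordinates for $\theta$. It suffices to show that the minimum of $S$ over the box is not attained on its boundary. Such a minimum is not global, because $p\ne p^*$ on the box.

*Step 2: the spectral factor.* Let $c_0$ be obtained from $p$ by reflecting the roots with positive real part in the imaginary axis. The Schwarz formula gives, for $\operatorname{Re}s>0$,
$$\log\frac{c(s)}{c_0(s)}=\frac1{2\pi}\int_{\mathbb R}\frac{\log\big(1+\varepsilon q(i\nu)/|p(i\nu)|^2\big)}{s-i\nu}\,d\nu.$$
At most two roots of $p$ are close together. So on bounded sets, $|p(i\nu)|$ is at least a constant times the squared distance from $i\nu$ to the roots. The numerator therefore has integral $O(\varepsilon^{1/4})$. Evaluating at $s=1,\dots,d$, we get
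$$c=(s+r_1)(s+r_2)\,h^*+O(\lambda^{-1/4}).$$
Up to $O(\lambda^{-1/4})$, this gives
$$z_1=\frac{s_1+r_1}{s_1-r_1},\qquad w_1=\frac{s_1-r_2}{s_1+r_2},\qquad t_1=\frac{2r_1}{\omega^2+r_1^2}+\frac{2r_2}{\omega^2+r_2^2}.$$

*Step 3: the value of $S$.* For the term of (9) that is multiplied by $T$, we use the sharper expansion
$$|z_1|^2=1-\varepsilon q(s_1)/|p(s_1)|^2+O(\varepsilon^2).$$
Its remainder and the replacement of $h$ by $h^*$ cost $O(T\varepsilon^2+T^{1/2}\varepsilon^{3/2})=O(\lambda^{-1/4})$. The terms of (9) with all indices in $\{1,2\}$ then sum to $\|y\|^2+\Phi(r)+O(\lambda^{-1/4})$, where
$$\Phi(r)=-\frac T\lambda\,\frac{A_0}{(\omega^2+r_1^2)(\omega^2+r_2^2)}-\gamma_1(r_1)-\gamma_2(r_2).$$
Here $A_0=2|a_1|^2q(s_1)/|h^*(s_1)|^2$, and
$$\gamma_1(r)=\frac{2r\,|r\,y(0)+\dot y(0)|^2}{(\omega^2+r^2)^2},\qquad\gamma_2(r)=\frac{2r\,|r\,y(T)-\dot y(T)|^2}{(\omega^2+r^2)^2}.$$

The other terms of the two sums involve $\zeta=(z_3,\dots,z_d)$ and vanish when $h=h^*$. Their total is at least $\kappa_3T|\zeta|^2-O(|\zeta|)$ for some $\kappa_3>0$. For $k\ge3$ we have $\rho_k\asymp\sqrt\varepsilon$, so $|\zeta|\gtrsim\sqrt\lambda\,|h-h^*|$. Since $1/T\le\lambda^{-1/4}$, there is $\kappa_4>0$ such that
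$$S\ge\|y\|^2+\Phi(r)+\kappa_4\,\lambda T\,|h-h^*|^2-O(\lambda^{-1/4}), \tag{11}$$
and
$$S=\|y\|^2+\Phi(r)+O(\lambda^{-1/4})\qquad\text{when }h=h^*. \tag{12}$$

*Step 4: the boundary is higher than the interior.* The condition on $\dot y$ gives $\gamma_j(r)\gtrsim r$ on some fixed interval $[0,r_0]$. Moving $r_j$ from $0$ to $r\le r_0$ raises the first term of $\Phi$ by $O(Tr^2/\lambda)$. Taking for $r$ a small multiple of $\min(1,\lambda/T)$ therefore lowers $\Phi$ by an amount $\gtrsim\min(1,\lambda/T)$.

Next, $\gamma_j(r)=O(1/r)$ at infinity, and the first term of $\Phi$ increases with $r_j$. If $r_{\max}$ is large enough, moving $r_j$ from $r_{\max}$ to $r_0$ lowers $\Phi$ by a constant. Finally, on the face $|h-h^*|=(\lambda T)^{-1/2}$ the third term of (11) equals $\kappa_4$.

By (11) and (12), the values of $S$ on the boundary exceed its minimum over the box by at least
$$\kappa_5\min(1,\lambda/T)-O(\lambda^{-1/4})$$
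for some $\kappa_5>0$. This is positive when $\lambda\ge MT^{4/5}$ with $M$ large.

*Step 5: the range $T^{3/2}<\lambda\le\infty$.* Keep the box and the function $\Phi$ associated with $\lambda_1=T^{3/2}$. As $S$ increases with $\lambda$, its boundary values are at least $\|y\|^2+\min\Phi+\kappa_5-o(1)$.

Let $r$ minimize $\Phi$. Its coordinates are bounded away from zero, because $\Phi$ is uniformly Lipschitz. For $h=h^*$, the uncontrolled model can reproduce $Y^*-y$ exactly. It can also project $y$ on $e^{-r_1t}$ and $e^{r_2(t-T)}$, which are asymptotically orthogonal. For every $\lambda$ this gives
$$S\le\|y\|^2-\gamma_1(r_1)-\gamma_2(r_2)+o(1)=\|y\|^2+\min\Phi+o(1).$$
So the minimum is again interior. ∎

## 6 Consequences for the estimator

As in [7], $T$ and $\lambda$ are now fixed and $n\to\infty$. We assume that $\|\hat Y-Y^*\|\to0$ in probability. For the variance we also need the plug-in property of undersmoothed regression splines under a uniform design with noise variance $\sigma^2$ (see [11]).

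- **C5:** $\|\hat Y-Y^*\|=o_P(n^{-1/4})$, and $\sqrt n\,\langle\varphi,\hat Y-Y^*\rangle$ converges in law to $N(0,\sigma^2T\|\varphi\|^2)$ for every smooth $\varphi$.

**Theorem 6.1.** *Assume C2.*

1. *For $(T,\lambda)$ as in Theorem 4.2 or Theorem 5.2(1), with probability tending to one, $\hat\theta$ is the only critical point of $S(\hat Y;\cdot,\lambda)$ in $\Theta$. For $(T,\lambda)$ as in Theorem 5.2(2), a spurious local minimum exists with probability tending to one.*
2. *Assume C3 and fix $\lambda<\infty$. There are $T_0$ and $\eta_0>0$ such that, if $T\ge T_0$ and $\|\hat Y-Y^*\|\le\eta_0$, the flow (5) computed from $\hat Y$ converges exponentially to $\hat\theta$ from every point of $\Theta$.*
3. *Assume C3 and C5, and let $\Gamma=\sup_\omega q(i\omega)/|p^*(i\omega)|^2$. For every $T<\infty$, $\sqrt n(\hat\theta-\theta^*)$ is asymptotically normal, with a covariance matrix*
$$\Sigma_\lambda\le(1+\Gamma/\lambda)\,\Sigma_\infty,$$
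*where $\Sigma_\infty$ is the asymptotic covariance of NLS.*

*Proof.* Write $S(Y;\theta,\lambda)=\langle Y,H_\theta Y\rangle$. The operators satisfy $0\le H_\theta\le I$ and are smooth in $\theta$. So $S(\hat Y;\cdot,\lambda)$ converges to $S$ in $C^2$ on bounded sets. Moreover, $S$ vanishes only at $\theta^*$. Its Hessian there is positive definite, because $\theta\mapsto p(D)Y^*$ is affine and injective. The implicit function theorem and compactness give the uniqueness in claim 1. The strict inequality between the boundary and the interior of the box is also preserved.

For claim 2, choose $\rho<1$ such that $Z_{p^*}(\Theta)\subset\rho\bar{\mathcal B}$. Extend the residuals by zero after time $T$. By Lemma A.1, as $T_0\to\infty$ and $\eta_0\to0$, the residual $R(\cdot;\hat Y)$ converges in $C^2$ on bounded sets to the residual of Theorem 3.2.

On $\rho\bar{\mathcal B}$ the flow is therefore $dz/d\tau=-z+\Xi(z)$. In the norm whose unit ball is $\mathcal B$, we may assume that $\Xi$ is bounded by $\rho/2$ and is $\frac12$-Lipschitz. Variation of constants shows that the flow stays in $\rho\bar{\mathcal B}$. It converges at rate $e^{-\tau/2}$ to the unique fixed point of $\Xi$. This point is $\hat\theta$, which is interior to $\Theta$ and hence critical.

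For claim 3, let $J$ be the derivative at $\theta^*$ of the free output with the true initial condition, and put $H=H_{\theta^*}$. Free outputs lie in the kernel of $H_\theta$. So the Hessian of $S$ at $\theta^*$ is $2J^\top HJ$, and
$$\nabla_\theta S(\hat Y;\theta^*,\lambda)=-2J^\top H(\hat Y-Y^*)+O(\|\hat Y-Y^*\|^2).$$
The columns of $HJ$ are smooth functions. Condition C5 gives asymptotic normality with
$$\Sigma_\lambda=\sigma^2T\,(J^\top HJ)^{-1}J^\top H^2J\,(J^\top HJ)^{-1}\le\sigma^2T\,(J^\top HJ)^{-1}.$$
Equality holds for NLS, where $H$ is a projection.

By Plancherel's identity, a control $u$ changes the output of the true model by at most $\sqrt\Gamma\|u\|$. The Cauchy–Schwarz inequality then gives
$$S(Y;\theta^*,\infty)\le(1+\Gamma/\lambda)\,S(Y;\theta^*,\lambda)$$
for every $Y$. The bound on $\Sigma_\lambda$ follows. ∎

For a decaying signal one may thus take $\lambda=\kappa T^2/\log^2T$. The criterion has a single critical point in $\Theta$, and its variance exceeds that of NLS by a factor of at most $1+O(\log^2T/T^2)$.

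## 7 Discussions

For unknown linear dynamics, the control does remove the spurious minima of least squares, and an arbitrarily weak relaxation is enough on a long record. For oscillating signals, the penalty can grow like $T^{4/5}$ and no faster.

The results have limits. They concern the canonical form (1). We make no claim for structured matrices $A_\theta$, whose parameterization can create critical points of its own. On a finite horizon the parameter set is bounded, and we do not track how the constants depend on the dimension. The noise is treated for $n\to\infty$ at fixed $T$. With a fixed sampling rate and $T\to\infty$, the threshold may be lower.

For nonlinear equations, the small-$\lambda$ regime is elementary when the nonlinearity involves only observed states. Consider
$$\dot x=A(t)x+f_\theta(t,Cx)+u,$$
where $f_\theta$ is affine in $\theta$, and its Jacobian in $Cx$ is continuous and bounded by $L$ for $\theta\in\Theta$. Let $\mathcal C=\|Y^*-Cx\|^2+\lambda\|u\|^2$, viewed as a function of $(x,\theta)$. In the direction $(x-x^*,\theta-\theta^*)$ we have $|\delta u-u|\le2L|Cx-Y^*|$. Hence $\delta\mathcal C\ge2(1-L\sqrt\lambda)\,\mathcal C$, and every stationary point is an exact fit when $\lambda L^2<1$. Whether a useful class of nonlinear models has this property for every finite $\lambda$ remains open.

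## Appendix A. Bounds on the spectral factor

Let $\psi=(\psi_1,\dots,\psi_d)^\top$ be the basis of $\ker c(D)$ whose Wronskian matrix at $0$ is the identity, and let $G_T=\int_0^T\psi\psi^\top$. For each component $v$ of a signal,
$$\Pi v(t)=\psi(T-t)^\top G_T^{-1}\mu,\qquad\|\Pi v\|^2=\mu^\top G_T^{-1}\mu,\qquad\mu=\int_0^T\psi(t)\,v(T-t)\,dt. \tag{13}$$

**Lemma A.1.** *There are constants $\Omega,N,\kappa_0>0$ such that, for $\theta\in\Theta$, $\lambda\ge1$ and $|\delta\theta|\le1$:*

1. $|c|\lesssim1$, *and* $\displaystyle|\delta c|\lesssim1+\int_{-\Omega}^{\Omega}\min\Big(\Big|\frac{\delta p}{p}(i\omega)\Big|,\sqrt\lambda\Big)d\omega$.
2. $|\psi(t)|+|\delta\psi(t)|\lesssim\lambda^Ne^{-\kappa_0t/\sqrt\lambda}$ *for $t\geq0$, and $|G_T^{-1}|\lesssim1$ for $1\le T\le\infty$.*

*For any fixed $\lambda\in(0,\infty)$, all the $\theta$-derivatives of $\psi$ decay exponentially and $G_T^{-1}$ is bounded, uniformly for $\theta\in\Theta$ and $T\geq1$.*

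*Proof.* By (2), $c$ is bounded on a segment of the axis, so its coefficients are bounded.

The function $\delta c/c$ is holomorphic in the right half-plane and vanishes at infinity. Its real part on the axis is $\operatorname{Re}(\bar p\,\delta p)/|c|^2$. The Schwarz formula at $s=1,\dots,d$ gives
$$|\delta c|\lesssim\int_{\mathbb R}\frac{|\operatorname{Re}(\bar p\,\delta p)|}{|p|^2+\varepsilon q}\,d\omega.$$
The polynomial $\operatorname{Re}(\bar p\,\delta p)$ is even in $\omega$, of degree at most $2d-2$. So the tails contribute $O(1)$. On a bounded interval, the integrand is at most both $|\delta p/p|$ and $\sqrt\lambda\,|\delta p|$. This proves the first claim.

If $r$ is a root of $c$, then $\sqrt\varepsilon\le|c(i\operatorname{Im}r)|\lesssim|\operatorname{Re}r|$. Let $E$ be the companion matrix of $c$. Its Schur form gives
$$|e^{tE}|\lesssim(1+t)^de^{-2\kappa_0t/\sqrt\lambda}$$
for some $\kappa_0>0$. Duhamel's formula and $|\delta c|\lesssim\sqrt\lambda$ bound $\delta\psi$. The powers of $t$ are absorbed at the cost of a power of $\lambda$. Finally, $G_T\ge G_1$, and $G_1$ is uniformly positive definite because $c$ is bounded.

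For fixed $\lambda$, $c$ is a smooth function of $\theta$ with values in a compact set of stable polynomials. This gives the last statement. ∎

## Appendix B. Construction of the test direction

**Lemma B.1.** *Under C2 and C4, for every $\theta\in\Theta$ and $\lambda\ge1$, there is a real direction with $|\delta\theta|\lesssim1$ that satisfies (10).*

*Proof.* Let $\ell(\omega)$ be the distance from $i\omega$ to the nodes, and $\Delta(\omega)$ its distance to the roots of $p$. Roots are counted with multiplicity.

We construct a rational function $g$ such that $\delta p=gp$ is a bounded polynomial of degree less than $d$. It will satisfy the first three conditions of (10), together with
$$|g(i\omega)|\lesssim\Delta(\omega)^{-2}\qquad\text{for }|\omega|\le\Omega\text{ and }\ell(\omega)\ge\sqrt\varepsilon. \tag{14}$$
The polynomial $\delta p$ may have complex coefficients. Taking the real parts of its coefficients preserves all these properties, because the nodes and the roots are closed under conjugation.

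The last condition of (10) then follows from Lemma A.1. The set $\{\ell<\sqrt\varepsilon\}$ contributes $O(1)$ to the integral. The rest is at most a constant times
$$\int_{\mathbb R}\min(\Delta^{-2},\sqrt\lambda)\,d\omega\le4d\,\lambda^{1/4}.$$

*Case 1: there is $\omega_0$ with $\ell(\omega_0)\ge\sqrt\varepsilon$ such that two roots $r,r'$ lie within $\ell(\omega_0)/4$ of $i\omega_0$.* Such an $\omega_0$ is bounded. Take
$$g(s)=-\frac1{(s-r)(s-r')}.$$
Then $g_k=(\omega_k-\omega_0)^{-2}(1+\xi)^{-1}(1+\xi')^{-1}$, with $|\xi|,|\xi'|\le1/4$. Hence $\operatorname{Re}g_k\gtrsim|g_k|\gtrsim1$ and $\varepsilon|g_k|\le2$. Also $|g_k\,p(s_k)|\lesssim1$, so $|g_k|\rho_k^2\lesssim1$. The bound (14) is immediate.

In the remaining cases the following property holds:

(P) If $\ell(\omega)\ge\sqrt\varepsilon$, at most one root lies within $\ell(\omega)/4$ of $i\omega$.

Fix a small number $\nu>0$, depending only on the nodes.

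*Case 2: no node has three roots within distance $\nu$.* Take $g=1-p^*/p$, so that $g_k=1$ for all $k$. Consider $\omega$ as in (14). If $\ell(\omega)\ge\nu/2$, then by (P) all roots but one are at distance at least $\nu/8$ from $i\omega$. If $\ell(\omega)<\nu/2$, all roots but two are at distance at least $\nu/2$. In both cases $|p(i\omega)|\gtrsim\Delta(\omega)^2$, which gives (14).

*Case 3: some node $s_j$ has three roots $r,r',r''$ within distance $\nu$.* Take
$$g(s)=1-\frac{s-s_j}{s-r''}\Big(1+\frac1{(s-r)(s-r')}\Big).$$
The polynomial $gp$ equals $p$ at $s_j$, so we can take $g_j=1$. For $k\ne j$, $g_k$ tends to $(\omega_k-\omega_j)^{-2}$ as $\nu\to0$. So the conditions on the $g_k$ hold for small $\nu$.

The function $g$ is bounded where $|i\omega-s_j|\ge2\nu$. Elsewhere $|i\omega-s_j|=\ell(\omega)$. If moreover $\ell(\omega)\geq\sqrt\varepsilon$, then by (P) one of the three roots is at distance at least $\ell(\omega)/4$ from $i\omega$. Therefore
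$$|g(i\omega)|\le1+\frac{\ell(\omega)}{\Delta(\omega)}+\frac4{\Delta(\omega)^2},$$
which gives (14). ∎

## References

[1] K. J. Åström and T. Söderström. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Transactions on Automatic Control*, 19, 1974.

[2] L. Baratchart and M. Olivi. Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constructive Approximation*, 14, 1998.

[3] L. Baratchart, M. Olivi and F. Seyfert. Boundary Nevanlinna–Pick interpolation with prescribed peak points. Application to impedance matching. *SIAM Journal on Mathematical Analysis*, 49, 2017.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] C. I. Byrnes, T. T. Georgiou and A. Lindquist. A generalized entropy criterion for Nevanlinna–Pick interpolation with degree constraint. *IEEE Transactions on Automatic Control*, 46, 2001.

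[6] C. I. Byrnes, T. T. Georgiou, A. Lindquist and A. Megretski. Generalized interpolation in $H^\infty$ with a complexity constraint. *Transactions of the American Mathematical Society*, 358, 2006.

[7] Q. Clairon and N. J-B. Brunel. State and parameter estimation of partially observed linear ordinary differential equations with deterministic optimal control. arXiv:1410.7558, 2014.

[8] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19, 2018.

[9] P. Lemmerling and B. De Moor. Misfit versus latency. *Automatica*, 37, 2001.

[10] J. Marecek, E. Biffis, A. Langbridge and R. Shorten. Identifying the predictable drift of a semimartingale from marginal laws. arXiv:2609.33372, 2026.

[11] W. K. Newey. Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 79, 1997.

[12] J. O. Ramsay, G. Hooker, D. Campbell and J. Cao. Parameter estimation for differential equations: a generalized smoothing approach. *Journal of the Royal Statistical Society B*, 69, 2007.

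[13] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön and L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica*, 121, 2020.

[14] D. Sarason. Generalized interpolation in $H^\infty$. *Transactions of the American Mathematical Society*, 127, 1967.

[15] L. Simpson and M. Diehl. Identification of a Kalman filter: consistency of local solutions. arXiv:2601.04198, 2026.

[16] T. Söderström. On the uniqueness of maximum likelihood identification. *Automatica*, 11, 1975.

[17] W. W. Symes. Wavefield reconstruction inversion: an example. *Inverse Problems*, 36, 2020.

[18] T. van Leeuwen and F. J. Herrmann. Mitigating local minima in full-waveform inversion by expanding the search space. *Geophysical Journal International*, 195, 2013.
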